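\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\MD}{M_{\cD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A Near-Optimal Stochastic Subspace Cubic Newton Method}
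\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We accelerate the Stochastic Subspace Cubic Newton method (SSCN) of Hanzely, Doikov, Richt\'arik and Nesterov (2020) for composite convex minimization. Let $n=d/\tau$ be the ratio of the dimension of the problem to the expected dimension of the sampled subspace. The known global complexity of SSCN has terms of order $n\eps^{-1}$ and $n\eps^{-1/2}$. Under weaker assumptions, and with the same oracle and subproblem, our method needs $\tilde\cO(n+n\sqrt{VR^2/\eps}+n(MR^3/\eps)^{2/7})$ steps in expectation. Here $R$ is the initial distance to a solution, $M$ is the Lipschitz constant of the subspace Hessians, and $V$ measures the coupling between a subspace and its complement. The constant $V$ is at most $1-\tau/d$ times the Lipschitz constant of the gradient, and it can be much smaller. If a subspace may be kept for consecutive steps, the factor $n$ in the last term drops to $n^{6/7}$. Lower bounds for randomized methods show that, for every integer $n\ge2$, both estimates are optimal in the worst case up to one logarithmic factor.
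\end{abstract}

\section{Introduction}

We study the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \{F(x):=f(x)+\psi(x)\},
\end{equation}
with a smooth convex part $f$ and a known convex regularizer $\psi$. The dimension $d$ is taken to be so large that derivatives of $f$ are affordable only along subspaces.

\subsection{Subspace descent methods}

Let $\cD$ be a distribution over matrices $\mS$ with $d$ rows and full column rank. A subspace method moves from $x$ to $x+\mS h$. One \emph{oracle call} at $(x,\mS)$ returns
\[
\nabla_{\mS}f(x):=\mS^\top\nabla f(x),\qquad \nabla^2_{\mS}f(x):=\mS^\top\nabla^2f(x)\mS .
\]
We write $\tau$ for the expected number of columns of $\mS$, and set $p:=\tau/d$ and $n:=d/\tau$. With \emph{fresh sampling}, every call uses a new independent $\mS\sim\cD$. With \emph{reuse}, a call may instead keep the matrix of the previous call.

SSCN \cite{sscn} uses fresh sampling and chooses $h$ by minimizing a cubic model. Suppose that $\nabla f$ is $L$-Lipschitz, $\nabla^2f$ is $M$-Lipschitz, $\cD$ is uniform and $\psi$ is separable (see Section~\ref{sec:setup}). The main global result for SSCN \cite[Theorem 5.8]{sscn} gives expected error $\eps$ after
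\begin{equation}\label{eq:old}
\cO\left(n\,\frac{(1-p)LR_0^2}{\eps}+n\left(\frac{MR_0^3}{\eps}\right)^{1/2}+n\left(\frac{\Delta}{\eps}\right)^{1/3}\right)
\end{equation}
calls, where $\Delta$ is the initial error and $R_0$ is the radius of the initial sublevel set. Acceleration is left as an open problem in \cite{sscn}.

\subsection{Contributions}

Our results are expressed through the quantity
\begin{equation}\label{eq:N}
\cN_\alpha:=n+n\left(\frac{VR^2}{\eps}\right)^{1/2}+n^{\alpha}\left(\frac{\MD R^3}{\eps}\right)^{2/7},
\qquad
\alpha:=\begin{cases}1&\text{with fresh sampling,}\\ 6/7&\text{with reuse.}\end{cases}
\end{equation}
Here $R\le R_0$ is the initial distance to a minimizer, $\MD\le M$ is the Lipschitz constant of the subspace Hessians, and $V\le(1-p)L$ is a coupling constant defined in Section~\ref{sec:setup}.

\begin{itemize}
\item[(a)] {\bf Accelerated global rate.} We give a method, ASSCN (Section~\ref{sec:alg}), that reaches expected error $\eps$ in $\tilde\cO(\cN_\alpha)$ expected calls (Theorem~\ref{thm:main}). The exponents $1$, $1/2$ and $1/3$ in \eqref{eq:old} become $1/2$, $2/7$ and a logarithm. This covers every distribution and regularizer allowed in \eqref{eq:old}. The strongly convex bound improves as well (Theorem~\ref{thm:strong}).

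\item[(b)] {\bf Coupling in place of smoothness.} We do not assume that $\nabla f$ is Lipschitz. Separable terms of $F$ do not contribute to $V$. For random coordinate subsets $V$ is controlled by the diagonal of the Hessian, and for uniformly random subspaces by its average eigenvalue (Lemma~\ref{lem:V}).

\item[(c)] {\bf Matching lower bounds.} For $n\ge2$ disjoint blocks, randomized methods need $\Omega(\cN_\alpha)$ calls once $\cN_\alpha/n$ exceeds an absolute constant (Theorem~\ref{thm:lower}). In particular, the gap of $n^{1/7}$ between fresh sampling and reuse is inherent.
\end{itemize}

\begin{example}[Random coordinate subsets]\label{ex:coord}
Let $\mS$ select a uniformly random set of $\tau$ coordinates, and let $L_{\max}$ bound the diagonal entries of $\nabla^2f$. The leading term of our bound is at most $\tilde\cO(\frac d\tau\sqrt{L_{\max}R^2/\eps})$. Thus the accelerated rate improves linearly with $\tau$, without any sparsity assumption.
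\end{example}

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or spectral, and $\mP:=\mS(\mS^\top\mS)^{-1}\mS^\top$ is the projection onto $\Range(\mS)$. All proofs are in the Appendix.

\begin{assumption}\label{as:basic}
The function $f$ is convex and twice continuously differentiable, $\psi$ is proper, closed and convex, and $F$ attains its minimum $F^*$ at a point $x^*$. There is $\MD\ge0$ such that, for almost every $\mS\sim\cD$,
\[
\|\mP(\nabla^2f(x+u)-\nabla^2f(x))\mP\|\le\MD\|u\|\qquad\text{for all }x\in\R^d,\ u\in\Range(\mS).
\]
\end{assumption}

We apply the SSCN step to proximal objectives. For a center $y\in\R^d$ and $\gamma>0$, let
\[
\Phi_\gamma(x):=F(x)+\frac\gamma2\|x-y\|^2,\qquad \pi_\gamma:=\argmin\Phi_\gamma,\qquad G_\gamma(x):=\Phi_\gamma(x)-\Phi_\gamma(\pi_\gamma).
\]
The step from $x\in\dom\psi$ is $x^+:=x+\mS h$, where $h$ minimizes
\begin{equation}\label{eq:step}
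\la\nabla_{\mS}f(x),h\ra+\frac12\la\nabla_{\mS}^2f(x)h,h\ra+\frac{\MD}6\|\mS h\|^3+\psi(x+\mS h)+\frac\gamma2\|x+\mS h-y\|^2 .
\end{equation}
Call the step \emph{long} if $\MD\|x^+-x\|>\gamma$, and \emph{short} otherwise. A long step gains a fixed amount, and a short step gains half of what exact subspace minimization would.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{as:basic} hold, and let $D_{\mS}(x):=\Phi_\gamma(x)-\min_h\Phi_\gamma(x+\mS h)$. Then
\[
\Phi_\gamma(x)-\Phi_\gamma(x^+)\ge
\begin{cases}\gamma^3/(2\MD^2)&\text{if the step is long,}\\ D_{\mS}(x)/2&\text{if the step is short.}\end{cases}
\]
\end{lemma}

\section{Algorithm}\label{sec:alg}

Put $T:=\lceil6n\rceil$. Let $b:=T$ with fresh sampling and $b:=1$ with reuse. A \emph{round} (Algorithm~\ref{alg:round}) starts with a budget of $T$ steps, and every long step adds $b$ to the budget.

\begin{algorithm}[h]
\caption{$\textsc{Round}(x,y,\gamma)$}\label{alg:round}
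\begin{algorithmic}[1]
\STATE $c\leftarrow T$
\WHILE{$c>0$}
\STATE If reuse is allowed and the previous step of this round was long, keep $\mS$; otherwise draw $\mS\sim\cD$
\STATE Compute $x^+$ from \eqref{eq:step}; set $x\leftarrow x^+$ and $c\leftarrow c-1$
\STATE If the step was long, set $c\leftarrow c+b$
\ENDWHILE
\RETURN $x$
\end{algorithmic}
\end{algorithm}

ASSCN (Algorithm~\ref{alg:main}) is an accelerated proximal point method whose proximal problems are solved by rounds. It takes the constants $V$ and $\MD$, an accuracy $\eps>0$, and bounds $R>0$ and $\Delta$ on the initial distance and error. Its parameters are
\begin{gather*}
\nu:=\MD R\sqrt{b/T},\qquad
\kappa:=1+\left(\frac{VR^2}{\eps}\right)^{1/2}+\left(\frac{\nu R^2}{\eps}\right)^{2/7},\qquad K:=\lceil9\kappa\rceil,\\
\lambda_k:=2V+\frac{\eps}{R^2}+\frac{\nu}{k^{3/2}},\qquad
J_1:=\left\lceil\log_2\left(K\max\{16,\Delta/\eps\}\right)\right\rceil,\qquad
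J_k:=\lceil\log_2(16K)\rceil\quad(k\ge2).
\end{gather*}
Since $6n\le T\le7n$, the numbers $n\kappa$ and $\cN_\alpha$ agree up to an absolute factor.

\begin{algorithm}[h]
\caption{ASSCN: Accelerated Stochastic Subspace Cubic Newton}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $z^0=x^0\in\dom\psi$, $A_0=0$
\FOR{$k=1,\dots,K$}
\STATE Find $a_k>0$ with $\lambda_ka_k^2=A_{k-1}+a_k$, and set $A_k=A_{k-1}+a_k$
\STATE $y^k=(A_{k-1}x^{k-1}+a_kz^{k-1})/A_k$, \quad $x\leftarrow x^{k-1}$
\STATE For $j=J_k,J_k-1,\dots,1$: \ $x\leftarrow\textsc{Round}(x,y^k,2^j\lambda_k)$
\STATE Repeat $J_k$ times: \ $x\leftarrow\textsc{Round}(x,y^k,\lambda_k)$
\STATE $x^k=x$, \quad $z^k=z^{k-1}+\frac{A_k}{a_k}(x^k-y^k)$
\ENDFOR
\RETURN $x^K$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Line 5 deals with the lack of a good starting point for the proximal problem. The center $y^k$ is close to its solution, but $F(y^k)$ may be very large or infinite. The point $x^{k-1}$ has a good value, but its distance to the solution is too large for our count of long steps. By lowering the regularization gradually, we start from $x^{k-1}$ and pay essentially only for the distance from $y^k$ (Lemma~\ref{lem:key}).
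\end{remark}

\subsection{Solving the subproblem}

Problem \eqref{eq:step} is the SSCN subproblem with $\gamma\mS^\top(x-y)$ added to the gradient and $\gamma\mS^\top\mS$ added to the Hessian. The solvers discussed in \cite[Section 3.1]{sscn} therefore apply. As in that paper, we assume exact solutions. Apart from the subproblem, ASSCN stores a constant number of vectors. The full-dimensional updates in lines 4 and 7 occur less than once per $n$ steps.

\subsection{Special cases}

\begin{itemize}
\item {\bf Quadratic $f$.} Here $\MD=0$, no step is long, and the complexity is $\tilde\cO(n+n\sqrt{VR^2/\eps})$.
\item {\bf Full space.} For $\mS=\mI$ we have $V=0$. Up to logarithms, we recover the optimal complexity $(MR^3/\eps)^{2/7}$ \cite{ms,kg,carmon,ass}.
\item {\bf Separable non-quadratic part.} Let $f=g+\phi$ with $\phi$ separable, as in \cite{rbcn}. Then $V$ depends only on $g$, however large the curvature of $\phi$ is.
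\end{itemize}

\section{Related Literature}

\begin{itemize}
\item \emph{Subspace cubic methods.} Cubic regularization \cite{np} was combined with random blocks in \cite{rbcn} and with general random subspaces in \cite{sscn}. Non-convex problems are treated in \cite{zld,cst}. Faster convex rates are known with more information about $f$. The rate $\cO(1/(\tau k)+1/k^2)$ of \cite{krylov} uses full gradients and Hessian--vector products. The rate $\cO(1/k^2)$ of \cite{sgn} needs sketches that are uniform in the metric of the current Hessian. We know of no earlier accelerated bound of the form \eqref{eq:N} for the oracle of \cite{sscn}.

\item \emph{Accelerated first-order subspace methods} \cite{approx,opt} are the strongest competitors. In Example~\ref{ex:coord} with $\psi=0$, the bound of \cite{opt} is $\cO(n\sqrt{L_\tau R^2/\eps})$, where
\[
L_\tau=\tfrac{d-\tau}{d-1}L_{\max}+\tfrac{\tau-1}{d-1}L .
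\]
There $L_{\max}$ and $L$ are the largest diagonal entry and eigenvalue of a fixed matrix upper bound on $\nabla^2f$. Our constant satisfies $V\le2(1-p)L_{\max}$, so the second summand disappears. This gains a factor of order $\sqrt\tau$ when $L$ is of order $dL_{\max}$. The price is a logarithm and the lower-order term in \eqref{eq:N}.

\item \emph{Block solves with momentum.} For linear systems, the benefit of large blocks under acceleration is studied in \cite{tu,dnry}; the latter also regularizes the block solves. In \cite{do}, exact minimization removes the dependence on the least smooth block.

\item \emph{Proximal acceleration.} Our outer loop is G\"uler's method \cite{guler} with an inexact inner solver, as in Catalyst \cite{catalyst}. The exponent $2/7$ is due to Monteiro and Svaiter \cite{ms}, whose scheme was combined with random directions in \cite{yue}. From Kovalev and Gasnikov \cite{kg} we take the idea of fixing the proximal parameters in advance and charging the inner work to the outer potential.

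\item \emph{Other second-order oracles.} With full gradients and $\delta$-accurate Hessians, the optimal complexity is $\sqrt{\delta R^2/\eps}+(MR^3/\eps)^{2/7}$ \cite{aine}. A factor $n^{6/7}$ also arises for sums of $n$ functions \cite{tk}, where a call returns the full Hessian of one summand. For some $\cD$ one can assemble $\nabla^2f$ from many calls and use a lazy Hessian method \cite{lazy}. This avoids the term with $V$, but it needs $d\times d$ storage and is not available for disjoint blocks.

\item \emph{Lower bounds.} We adapt the cubic chain of \cite{ass}, together with the flat regions, random rotations and independent copies of \cite{ws}. Randomized lower bounds for a single quadratic are known \cite{simchowitz,dem,shamir}. We need, and prove, a version in which the diagonal blocks of the Hessian carry no information.
\end{itemize}

\section{Global Complexity Bounds}\label{sec:global}

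\subsection{Setup}\label{sec:setup}

We keep the uniformity condition of \cite{sscn}.

\begin{assumption}\label{as:uniform}
$\E[\mP]=p\,\mI$ with $p>0$.
\end{assumption}

One inequality replaces both the Lipschitz continuity of $\nabla f$ and the separability of $\psi$.

\begin{assumption}\label{as:coupling}
There is $V\ge0$ such that, for all $x,x'\in\dom\psi$,
\begin{equation}\label{eq:coupling}
\E\,F\big(x+\mP(x'-x)\big)\le(1-p)F(x)+pF(x')+\frac{pV}2\|x'-x\|^2 .
\end{equation}
\end{assumption}

This resembles an expected separable overapproximation \cite{rt}. The difference is that $F(x')$ is not linearized, so curvature inside the subspaces need not be paid for.

Call a function \emph{separable} if it satisfies \eqref{eq:coupling} on its domain with equality and $V=0$. Under Assumption~\ref{as:uniform}, $\|\cdot-y\|^2$ is separable, and so is $\sum_i\phi_i(x_i)$ when $\mS$ selects coordinates. The definition in \cite{sscn} requires $\psi$ to be the sum of the entries of a map $\psi'$ with $\psi'(\mP x'+(\mI-\mP)x)=\mP\psi'(x')+(\mI-\mP)\psi'(x)$. Taking expectations shows that such a $\psi$ is separable in our sense.

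\begin{lemma}\label{lem:V}
Let Assumption~\ref{as:uniform} hold, and let $F$ be the sum of a separable function and a convex $g\in C^2(\R^d)$. Then \eqref{eq:coupling} holds with
\begin{enumerate}
\item[(i)] $V=(1-p)L$, if $\nabla^2g\preceq L\mI$;
\item[(ii)] $V=2(1-p)L_{\max}$, if $\mS$ selects a uniformly random set of $\tau$ coordinates and $\nabla^2_{ii}g\le L_{\max}$ for all $i$;
\item[(iii)] $V=(1-p)\sup_x\Tr\nabla^2g(x)/(d-1)$, if $d\ge2$ and the law of $\Range(\mS)$ is orthogonally invariant.
\end{enumerate}
\end{lemma}

By part (i), the hypotheses of \eqref{eq:old} imply ours.

\subsection{Theory}

We first describe the effect and the cost of a round.

\begin{lemma}\label{lem:round}
Let Assumptions~\ref{as:basic}, \ref{as:uniform} and \ref{as:coupling} hold, and let $x\in\dom\psi$ and $\gamma>2V$. Then $\textsc{Round}(x,y,\gamma)$ makes $T+b\ell$ oracle calls, where $\ell\le2\MD^2G_\gamma(x)/\gamma^3$ is the number of long steps. Its output $x'$ satisfies $\E\,G_\gamma(x')\le G_\gamma(x)/4$.
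\end{lemma}

The key lemma concerns lines 5 and 6 of ASSCN.

\begin{lemma}\label{lem:key}
Under the same assumptions, let $\lambda>2V$ and $J\ge1$. Starting from $x\in\dom\psi$, run rounds with center $y$ and $\gamma=2^J\lambda,\dots,4\lambda,2\lambda$, followed by $J$ rounds with $\gamma=\lambda$. Put
\[
\sigma:=\|\pi_\lambda-y\|^2+2^{-J}\left(\frac{F(x)-F^*}{\lambda}+\frac12\|x-y\|^2\right).
\]
The final point $x'$ satisfies $\E\,G_\lambda(x')\le4^{-J}\lambda\sigma$, and the expected number of long steps is at most $5\MD^2\sigma/\lambda^2$.
\end{lemma}

The potential of the outer loop bounds a weighted sum of the squared distances $\|\pi_{\lambda_k}-y^k\|^2$. It therefore bounds the total number of long steps, which leads to our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic}, \ref{as:uniform} and \ref{as:coupling} hold. Let $x^0\in\dom\psi$ be independent of the matrices drawn by ASSCN, with $\E\|x^0-x^*\|^2\le R^2$ and $\E F(x^0)-F^*\le\Delta$. Then $\E F(x^K)-F^*\le\eps$, and the expected number of oracle calls is at most
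\begin{equation}\label{eq:main}
T\Big(325K+2\sum_{k=1}^KJ_k\Big)=\cO\left(\cN_\alpha\log(2\kappa)+n\log\Big(2+\frac\Delta\eps\Big)\right).
\end{equation}
\end{theorem}

\begin{remark}
We have $\kappa\log(2\kappa)=\cO(\kappa^{7/4})=\cO(1+VR^2/\eps+\sqrt{\MD R^3/\eps})$. Hence, for $\eps\le\Delta$, the bound \eqref{eq:main} never exceeds \eqref{eq:old} by more than an absolute factor, logarithms included. Unlike SSCN, however, ASSCN must be given $V$, $R$ and $\Delta$, and its number of calls is random.
\end{remark}

Restarts handle the strongly convex case.

\begin{theorem}\label{thm:strong}
In the setting of Theorem~\ref{thm:main}, suppose that $\frac\mu2\|x-x^*\|^2\le F(x)-F^*$ for all $x$, where $\mu>0$. Put $\Lambda:=\log(2+(V+\MD R)/\mu)$. Restarted ASSCN reaches expected error $\eps$ with
\[
\cO\left(\Lambda\left[n\Big(1+\sqrt{\frac V\mu}\Big)\log\Big(2+\frac{\mu R^2}{\eps}\Big)+n^\alpha\Big(\frac{\MD R}{\mu}\Big)^{2/7}\right]+n\log\Big(2+\frac{\Delta}{\mu R^2}\Big)\right)
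\]
expected oracle calls.
\end{theorem}

For comparison, \cite[Theorem 5.10]{sscn} gives $\cO\big(n(1+(1-p)L/\mu+\sqrt{MR_0/\mu})\log(\Delta/\eps)\big)$.

\section{Lower Complexity Bounds}\label{sec:lower}

Split $\R^d=(\R^m)^n$ into $n$ blocks, and let $\cD$ select one block uniformly. We consider arbitrary randomized methods that start at $x^0=0$, know $\psi$, and learn about $f$ through oracle calls at points of $\dom\psi$. Memory and computation are unrestricted. For $\alpha=1$, the block of each call is an independent draw from $\cD$. For $\alpha=6/7$, the method may choose the block of each call as it likes, which includes reuse.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Fix an integer $n\ge2$, numbers $V,\MD\ge0$ and $R,\eps>0$, and $\alpha\in\{1,6/7\}$. Let $m$ be large enough. Consider the problems that satisfy Assumptions~\ref{as:basic} and \ref{as:coupling}, $\|x^*\|\le R$ and $F(0)-F^*\le(V+\nu)R^2$. If a method has expected error at most $\eps$ on all of them, then its worst-case expected number of calls is at least $c_0\cN_\alpha-n$.
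\end{theorem}

On this class $\log(2+\Delta/\eps)=\cO(\log(2\kappa))$. Theorem~\ref{thm:main} is thus optimal up to the factor $\log(2\kappa)$ whenever $\kappa$ exceeds an absolute constant. This is a statement about the worst distribution; particular distributions may allow faster methods.

\begin{remark}
The hard functions for the term with $V$ are quadratics with $\nabla^2f\preceq2V\mI$. Consequently, for integers $n\ge2$, no bound in terms of $L$ and $M$ that holds for all uniform $\cD$ can improve on the first-order complexity $n\sqrt{LR^2/\eps}$. A finer constant such as $V$ is needed to see any benefit from subspace Hessians.
\end{remark}

The restriction to $\tau\le d/2$ is essential, because above this threshold the full derivatives can always be recovered.

\begin{lemma}\label{lem:threshold}
If Assumption~\ref{as:uniform} holds with $p>1/2$, then $\nabla f(x)$ and $\nabla^2f(x)$ are determined after $\cO(\log(2d)/(2p-1))$ fresh calls at $x$, in expectation.
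\end{lemma}

With this overhead and dense linear algebra, one can run a full-space method, for which $V=0$.

\section{Applications}

Consider logistic regression with features in $[-1,1]$ and a coordinate-wise regularizer $\psi$, and sample uniformly random sets of $\tau$ coordinates. The second and third derivatives of the logistic loss are bounded in absolute value by $1/4$ and $1/(6\sqrt3)$. Hence $V\le1/2$ and $\MD\le\tau^{3/2}/(6\sqrt3)$. With reuse, ASSCN needs
\[
\tilde\cO\left(\frac d\tau\Big(1+\frac R{\sqrt\eps}\Big)+\frac{d^{6/7}}{\tau^{3/7}}\Big(\frac{R^3}{\eps}\Big)^{2/7}\right)
\]
calls, and the first term dominates when $\eps^{3/2}\le dR/\tau^4$. For strongly correlated features, $L$ is of order $d$. The accelerated first-order bound is then of order $\frac d{\sqrt\tau}\frac R{\sqrt\eps}$, and for $\tau\le d/2$ the first term of \eqref{eq:old} is of order $\frac{d^2}{\tau}\frac{R_0^2}{\eps}$. These are counts of oracle calls, and a second-order call costs more arithmetic than a first-order one.

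\section{Future Work}

\paragraph{The logarithm.} The factor $\log(2\kappa)$ can be avoided in the full space \cite{kg,carmon}. We do not know whether it can be avoided under Assumption~\ref{as:coupling} alone.

\paragraph{Adaptivity and local rates.} It would be useful to estimate $V$ and $R$ during the run. Our results are global, and the question in \cite{sscn} of matching accelerated sketch-and-project locally is not addressed here.

\begin{thebibliography}{99}\small
\bibitem{ass} Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.} 178, 2019.
\bibitem{carmon} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. \emph{NeurIPS}, 2022.
\bibitem{cst} C. Cartis, Z. Shao, E. Tansley. Random subspace cubic-regularization methods, with applications to low-rank functions. arXiv:2501.09734.
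\bibitem{aine} L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{dnry} M. Derezi\'nski, D. Needell, E. Rebrova, J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673.
\bibitem{do} J. Diakonikolas, L. Orecchia. Alternating randomized block coordinate descent. arXiv:1805.09185.
\bibitem{rbcn} N. Doikov, P. Richt\'arik. Randomized block cubic Newton method. arXiv:1802.04084.
\bibitem{approx} O. Fercoq, P. Richt\'arik. Accelerated, parallel, and proximal coordinate descent. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{guler} O. G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM J. Optim.} 2, 1992.
\bibitem{sscn} F. Hanzely, N. Doikov, P. Richt\'arik, Yu. Nesterov. Stochastic subspace cubic Newton method. arXiv:2002.09526.
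\bibitem{sgn} S. Hanzely. Sketch-and-project meets Newton method: global $\cO(k^{-2})$ convergence with low-rank updates. arXiv preprint, 2023.
\bibitem{krylov} R. Jiang, P. Raman, S. Sabach, A. Mokhtari, M. Hong, V. Cevher. Krylov cubic regularized Newton: a subspace second-order method with dimension-free convergence rate. arXiv:2401.03058.
\bibitem{kg} D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. \emph{NeurIPS}, 2022.
\bibitem{catalyst} H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NeurIPS}, 2015.
\bibitem{ms} R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{np} Yu. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
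\bibitem{opt} G. Omiya, P.-L. Poirion, A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740.
\bibitem{rt} P. Richt\'arik, M. Tak\'a\v{c}. Parallel coordinate descent methods for big data optimization. \emph{Math. Program.} 156, 2016.
\bibitem{shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
\bibitem{simchowitz} M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386.
\bibitem{tk} A. Tsedenov, D. Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495.
\bibitem{tu} S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, B. Recht. Breaking locality accelerates block Gauss--Seidel. arXiv:1701.03863.
\bibitem{ws} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
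\bibitem{yue} P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.
\bibitem{lazy} X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222.
\bibitem{zld} J. Zhao, A. Lucchi, N. Doikov. Cubic regularized subspace Newton for non-convex optimization. arXiv:2406.16666.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proofs for Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:step}}

Work in the Euclidean space $\Range(\mS)$ with the variable $u=\mS h$. Let $\phi(u):=\Phi_\gamma(x+u)$, and let $\Omega(u)$ be $f(x)$ plus the expression \eqref{eq:step}. Both functions are $\gamma$-strongly convex. We have $\phi=\Omega+\varrho$, where $\varrho(u)$ is the second-order Taylor remainder of $f$ minus $\frac{\MD}6\|u\|^3$. By Assumption~\ref{as:basic},
\[
\varrho(0)=0,\qquad \varrho\le0,\qquad \|\nabla\varrho(u)\|\le\MD\|u\|^2 .
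\]
Now let $u=x^+-x$, the minimizer of $\Omega$. Then
\[
\phi(0)-\phi(u)\ge\Omega(0)-\Omega(u)\ge\frac\gamma2\|u\|^2,
\]
which proves the claim for long steps.

The directional derivatives of $\Omega$ at $u$ are nonnegative, so $\nabla\varrho(u)\in\partial\phi(u)$. For a short step, strong convexity gives
\[
\phi(u)-\min\phi\le\frac{\MD^2\|u\|^4}{2\gamma}\le\frac\gamma2\|u\|^2\le\phi(0)-\phi(u).
\]
Hence $D_{\mS}(x)=\phi(0)-\min\phi\le2(\phi(0)-\phi(u))$. \qed

\section{Proofs for Section~\ref{sec:global}}

\subsection{Proof of Lemma~\ref{lem:V}}

It suffices to prove \eqref{eq:coupling} for $g$. Let $h:=x'-x\ne0$.

(i) The vector $\mP h-ph$ has mean zero and second moment $p(1-p)\|h\|^2$. Therefore
\[
\E g(x+\mP h)\le g(x+ph)+\frac L2p(1-p)\|h\|^2,
\]
and convexity of $g$ finishes the proof.

(ii) Order the coordinates uniformly at random. Let $v_j$ agree with $x'$ on the first $j$ coordinates and with $x$ on the others. Conditionally on the first $j$ coordinates of the order, the bound on the diagonal gives
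\[
\E g(v_{j+1})\le g(v_j)+\frac{\la\nabla g(v_j),x'-v_j\ra}{d-j}+\frac{L_{\max}\|x'-v_j\|^2}{2(d-j)} .
\]
The inner product is at most $g(x')-g(v_j)$, and unconditionally $\E\|x'-v_j\|^2=\frac{d-j}d\|h\|^2$. So $\beta_j:=\E g(v_j)-g(x')$ satisfies
\[
\beta_{j+1}\le\frac{d-j-1}{d-j}\beta_j+\frac{L_{\max}}{2d}\|h\|^2,
\qquad\text{whence}\qquad
\beta_\tau\le(1-p)\beta_0+\frac{pL_{\max}}2\|h\|^2 .
\]
Exchanging $x$ with $x'$ and $\tau$ with $d-\tau$ gives the same inequality with $1-p$ in place of $p$ in the last term. It remains to use $\min\{p,1-p\}\le2p(1-p)$.

(iii) Let $t:=\|\mP h\|^2/\|h\|^2\in[0,1]$, so that $\E t=p$. By invariance, $\mP h$ has the law of $th+\sqrt{t(1-t)}\|h\|\omega$, where $\omega$ is uniform on the unit sphere of $h^\perp$ and independent of $t$. Fix $v\in\R^d$. By the divergence theorem, the derivative of $r\mapsto\E g(v+r\omega)$ is $r/(d-1)$ times the mean of the Laplacian of $g|_{v+h^\perp}$ over the ball of radius $r$ around $v$. By convexity, this Laplacian is at most $\Theta:=\sup_x\Tr\nabla^2g(x)$. Hence
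\[
\E g(x+\mP h)\le\E g(x+th)+\frac{\Theta\|h\|^2}{2(d-1)}\E[t(1-t)].
\]
Finally, $\E g(x+th)\le(1-p)g(x)+pg(x')$ and $\E[t(1-t)]\le p(1-p)$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

By Lemma~\ref{lem:step}, no step increases $G:=G_\gamma$, and every long step lowers it by at least $\gamma^3/(2\MD^2)$. This bounds $\ell$. The counter reaches zero after exactly $T+b\ell$ steps.

Since $\|\cdot-y\|^2$ is separable, $\Phi_\gamma$ satisfies \eqref{eq:coupling} with the same $V$. Apply this inequality to any $v\in\dom\psi$ and $\pi_\gamma$, and use $\frac\gamma2\|v-\pi_\gamma\|^2\le G(v)$:
\[
\E D_{\mS}(v)\ge pG(v)-\frac{pV}2\|v-\pi_\gamma\|^2\ge\frac p2G(v).
\]
With $q:=1-p/4$ we obtain
\begin{equation}\label{eq:contract}
\E\big[G(v)-D_{\mS}(v)/2\big]\le qG(v),\qquad q^T\le e^{-3/2}\le1/4 .
\end{equation}

\emph{Reuse.} The round draws $T$ matrices. If $\mS$ is drawn at $v$, the iterates stay in $v+\Range(\mS)$ up to and including the next short step. That step at least halves the error relative to the minimum over this affine space. It therefore ends at a point with $G\le G(v)-D_{\mS}(v)/2$. Now apply \eqref{eq:contract} $T$ times.

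\emph{Fresh sampling.} Let $W:=q^cG(v)$, where $c$ is the counter and $v$ is the current point. After a short step, the new value of $W$ is at most $q^{c-1}(G(v)-D_{\mS}(v)/2)$. After a long step it is at most $q^{c-1+T}G(v)\le q^{c-1}G(v)/4$. This obeys the same bound, because $D_{\mS}(v)\le G(v)$. By \eqref{eq:contract}, $W$ is a supermartingale. The number of steps is bounded and the round ends with $c=0$, so $\E G(x')\le q^TG(x)\le G(x)/4$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Let $r:=\|\pi_\lambda-y\|$ and $\gamma\ge\lambda$. Adding $\Phi_\gamma(\pi_\gamma)\le\Phi_\gamma(\pi_\lambda)$ and $\Phi_\lambda(\pi_\lambda)\le\Phi_\lambda(\pi_\gamma)$ shows that $\|\pi_\gamma-y\|\le r$. Hence $\min\Phi_{2\gamma}\le\Phi_{2\gamma}(\pi_\gamma)\le\min\Phi_\gamma+\frac\gamma2r^2$. Since $\Phi_\gamma\le\Phi_{2\gamma}$, it follows that
\begin{equation}\label{eq:level}
G_\gamma(v)\le G_{2\gamma}(v)+\frac\gamma2r^2\qquad\text{for all }v .
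\end{equation}

For $0\le j\le J$, let $g_j$ be the expectation of $G_\gamma/\gamma$ at the start of the first round with $\gamma=2^j\lambda$. Because $\min\Phi_\gamma\ge F^*$, we have $g_J\le(F(x)-F^*)/\lambda+\frac12\|x-y\|^2$. Lemma~\ref{lem:round} and \eqref{eq:level} give $g_{j-1}\le g_j/2+r^2/2$. Therefore
\[
g_j\le2^{j-J}g_J+r^2\le2^j\sigma .
\]
In particular, after $i$ rounds with $\gamma=\lambda$ the expectation of $G_\lambda$ is at most $4^{-i}\lambda\sigma$. Taking $i=J$ proves the first claim. By Lemma~\ref{lem:round}, the expected number of long steps is at most
\[
\frac{2\MD^2}{\lambda^2}\Big(\sum_{j=1}^J4^{-j}g_j+\sum_{i\ge0}4^{-i}\sigma\Big)\le\frac{2\MD^2}{\lambda^2}\Big(1+\frac43\Big)\sigma\le\frac{5\MD^2\sigma}{\lambda^2}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Growth of $A_k$.} From $a_k=\sqrt{A_k/\lambda_k}$ we get
\[
\tfrac12\lambda_k^{-1/2}\le\sqrt{A_k}-\sqrt{A_{k-1}}\le\lambda_k^{-1/2}.
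\]
For $i\le k$ we have $\lambda_i\le(k/i)^{3/2}\lambda_k$. Hence $\sqrt{A_k\lambda_k}\ge\frac12\sum_{i=1}^k(i/k)^{3/4}\ge\frac27k$. Also $a_k\le A_k$ gives $A_k\lambda_k\ge1$, so for $k\ge2$ we have $\lambda_k^{-1/2}\le2\lambda_{k-1}^{-1/2}\le2\sqrt{A_{k-1}}$. Thus
\begin{equation}\label{eq:A}
A_k\lambda_k\ge k^2/13\quad(k\ge1),\qquad A_k\le9A_{k-1}\quad(k\ge2).
\end{equation}

\paragraph{One outer iteration.} Let $\Phi$ be the proximal objective with center $y^k$ and parameter $\lambda_k$, and let $\pi$ be its minimizer. Define
\[
r_k:=\|\pi-y^k\|,\qquad e_k:=\Phi(x^k)-\Phi(\pi),\qquad \Psi_k:=A_k(F(x^k)-F^*)+\tfrac12\|z^k-x^*\|^2 .
\]
Lines 4 and 7 give $A_kx^k=A_{k-1}x^{k-1}+a_kz^k$. For $v:=(A_{k-1}x^{k-1}+a_kx^*)/A_k$ we thus have
\[
v-y^k=\frac{a_k}{A_k}(x^*-z^{k-1}),\qquad v-x^k=\frac{a_k}{A_k}(x^*-z^k).
\]
By convexity of $F$ and $\lambda_ka_k^2=A_k$,
\begin{equation}\label{eq:upper}
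\tfrac12A_k\lambda_kr_k^2\le A_k(\Phi(\pi)-F^*)\le A_k(\Phi(v)-F^*)\le\Psi_{k-1}.
\end{equation}
Let $\eta:=1/(8K)$. We use $\frac{\lambda_k}2\|x^k-\pi\|^2\le e_k$ together with
\[
\|v-\pi\|^2\ge(1-\eta)\|v-x^k\|^2-(\eta^{-1}-1)\|x^k-\pi\|^2,\qquad
\|x^k-y^k\|^2\ge\tfrac12r_k^2-\|x^k-\pi\|^2 .
\]
These inequalities and strong convexity yield
\begin{align*}
\Phi(v)&\ge\Phi(x^k)-e_k+\frac{\lambda_k}2\|v-\pi\|^2\\
&\ge F(x^k)+\frac{\lambda_k}4r_k^2+(1-\eta)\frac{\lambda_k}2\|v-x^k\|^2-(1+\eta^{-1})e_k .
\end{align*}
Combining this with \eqref{eq:upper} gives
\begin{equation}\label{eq:pot}
(1-\eta)\Psi_k+\tfrac14A_k\lambda_kr_k^2\le\Psi_{k-1}+16KA_ke_k .
\end{equation}

Let $\sigma_k$ be the quantity $\sigma$ of Lemma~\ref{lem:key} in iteration $k$. Since $y^k-x^{k-1}=\frac{a_k}{A_k}(z^{k-1}-x^{k-1})$, we have $A_k\lambda_k\E\sigma_k=w_k+\omega_k$, where
\[
w_k:=A_k\lambda_k\E r_k^2,\qquad
\omega_k:=2^{-J_k}\,\E\Big[A_k(F(x^{k-1})-F^*)+\tfrac12\|z^{k-1}-x^{k-1}\|^2\Big].
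\]
Lemma~\ref{lem:key}, applied conditionally on the past, and $2^{J_k}\ge16K$ give
\begin{equation}\label{eq:err}
16KA_k\E e_k\le16K\,4^{-J_k}(w_k+\omega_k)\le\tfrac1{16}(w_k+\omega_k).
\end{equation}

\paragraph{Induction.} We have $\E\Psi_0\le R^2/2$. Let $1\le k\le K$, and suppose that $\E\Psi_i\le R^2$ for all $i<k$. Then $w_1,\dots,w_k$ are finite by \eqref{eq:upper}. We claim that $\omega_i\le R^2/K$ for $i\le k$.

For $i=1$, this follows from $z^0=x^0$, from $A_1=1/\lambda_1\le R^2/\eps$ and from the choice of $J_1$. For $i\ge2$, the point $x^{i-1}$ is a convex combination of $z^1,\dots,z^{i-1}$ with deterministic weights. So both $\E\|x^{i-1}-x^*\|^2$ and $\E\|z^{i-1}-x^*\|^2$ are at most $2R^2$. Together with \eqref{eq:A}, this gives $\omega_i\le(9R^2+4R^2)/(16K)$, and the claim follows.

Take expectations in \eqref{eq:pot}, insert \eqref{eq:err}, and sum over the first $k$ iterations:
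\[
(1-\eta)\E\Psi_k+\frac3{16}\sum_{i=1}^kw_i\le\E\Psi_0+\eta\sum_{i=1}^{k-1}\E\Psi_i+\frac1{16}\sum_{i=1}^k\omega_i\le\frac{11}{16}R^2 .
\]
As $1-\eta\ge7/8$, we get $\E\Psi_k\le R^2$, which closes the induction. For $k=K$ we also get
\begin{equation}\label{eq:sum}
\sum_{k=1}^K(w_k+\omega_k)\le\tfrac{11}3R^2+R^2\le5R^2 .
\end{equation}

\paragraph{Accuracy.} By \eqref{eq:A} and $K\ge9\kappa$,
\[
\E F(x^K)-F^*\le\frac{R^2}{A_K}\le\frac{26VR^2+13\eps}{K^2}+\frac{13\nu R^2}{K^{7/2}}\le\Big(\frac{39}{81}+\frac{13}{2187}\Big)\eps\le\eps .
\]

\paragraph{Cost.} If $\MD=0$, no step is long. Otherwise \eqref{eq:A} and $\lambda_k\ge\nu k^{-3/2}$ give $A_k\lambda_k^3\ge\nu^2/(13K)$ for $k\le K$. By Lemma~\ref{lem:key} and \eqref{eq:sum}, the expected total number of long steps is at most
\[
\sum_{k=1}^K\frac{5\MD^2(w_k+\omega_k)}{A_k\lambda_k^3}\le\frac{325K\MD^2R^2}{\nu^2}=\frac{325KT}{b}.
\]
There are $2\sum_kJ_k$ rounds. Each costs $T$ calls plus $b$ calls per long step, which proves \eqref{eq:main}. \qed

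\subsection{Proof of Theorem~\ref{thm:strong}}

In stage $s=0,1,\dots$, run ASSCN from the previous output with distance bound $\rho_s:=2^{-s/2}R$ and accuracy $\eps_s:=\mu\rho_s^2/4$. Use the error bound $\Delta$ for $s=0$, and $\eps_{s-1}=2\eps_s$ afterwards. If stage $s$ meets the hypotheses of Theorem~\ref{thm:main}, its output $x$ has expected error at most $\eps_s$, and $\E\|x-x^*\|^2\le2\eps_s/\mu=\rho_{s+1}^2$. So stage $s+1$ meets them too.

After $\cO(\log(2+\mu R^2/\eps))$ stages we have $\eps_s\le\eps$. In stage $s$,
\[
\kappa=1+2\sqrt{V/\mu}+(b/T)^{1/7}(4\MD\rho_s/\mu)^{2/7},
\]
so $\log(2\kappa)=\cO(\Lambda)$. The last summand decreases geometrically in $s$. Summing \eqref{eq:main} over the stages gives the result. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Two hard functions}

Fix an integer $s\ge1$ and a radius $\rho>0$, and let $B\subset\R^m$ be the ball of radius $\rho$ around the origin. We write $o(1)$ for quantities that tend to zero in probability as $m\to\infty$, uniformly over all methods, with the other parameters fixed.

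\begin{lemma}\label{lem:cubic}
For $M>0$, there is a random convex function $g\ge0$ on $\R^m$ with $M$-Lipschitz Hessian that vanishes at a point of $B$, satisfies $g(0)\le M\rho^3/48$, and has the following property. If a method makes fewer than $s$ gradient and Hessian queries in $B$ and outputs $\hat x\in B$, then $g(\hat x)\ge M\rho^3/(384s^{7/2})$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_s$ be a uniformly random orthonormal system. Put $a:=\rho/\sqrt s$, $\delta:=a/(6s)$, $\xi_0:=a$, $\xi_j:=\la u_j,x\ra$ for $j\ge1$, and
\[
g_t(x):=\frac M{48}\sum_{j=1}^t(\xi_{j-1}-\xi_j-2\delta)_+^3,\qquad g:=g_s .
\]
The linear part of the map $x\mapsto(\xi_{j-1}-\xi_j)_j$ has norm at most $2$. So $\nabla^2g$ is Lipschitz with constant $\frac M{48}\cdot6\cdot2^3=M$. Moreover, $g$ vanishes at $a\sum_ju_j\in B$, and $g(0)\le Ma^3/48$. If $|\xi_s|<\delta$, the $s$ arguments of $(\cdot)_+^3$ sum to at least $a-3s\delta=a/2$. Jensen's inequality then gives
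\[
g(x)\ge\frac M{48}\,s\Big(\frac a{2s}\Big)^3=\frac{M\rho^3}{384s^{7/2}} .
\]

We may assume that the method makes exactly $s-1$ queries. Consider the simulated run in which query $x_t$ is answered using $g_t$, and call its output $x_s$. Then $x_t$ depends only on $u_1,\dots,u_{t-1}$ and on the randomness of the method. Hence $\E\la u_j,x_t\ra^2\le\rho^2/(m-s)$ for $j\ge t$. With probability $1-o(1)$, we thus have $|\la u_j,x_t\ra|<\delta$ for all $t\le j\le s$. On this event $g=g_t$ near $x_t$ for every $t$. So the simulated run is the true run, and its output has $|\xi_s|<\delta$.
\end{proof}

\begin{lemma}\label{lem:quad}
For $V>0$, there is a random convex quadratic $g\ge0$ on $\R^m\times\R^m$ with $g(0)\le V\rho^2$ and $\nabla^2g\preceq2V\mI$, whose off-diagonal Hessian block has norm at most $V$, and which has the following property. If a method makes fewer than $s$ block oracle calls and outputs $\hat x\in B\times B$, then with probability $1-o(1)$ the function $g$ vanishes at a point of $B\times B$ and $g(\hat x)\ge V\rho^2/(200s^2)$.
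\end{lemma}

\begin{proof}
Let $\mU$ be a Haar orthogonal matrix and $v$ a fixed unit vector. Put $\theta:=1-1/(2s)$, $\beta:=\rho/\sqrt{2s}$ and
\[
g(u,w):=\frac V4\Big(\|u-w\|^2+\|u-\theta\mU w-\beta v\|^2\Big).
\]
The diagonal Hessian blocks are $V\mI$ and $\frac V2(1+\theta^2)\mI$, and the off-diagonal block is $-\frac V2(\mI+\theta\mU)$. This gives the stated bounds. Each oracle call can be simulated by one product of $\mU$ or $\mU^\top$ with a vector. Let $(u,w)$ be the output after $s-1$ such products.

\emph{Step 1: the revealed part of $\mU$ is almost nilpotent.} By linearity, we may assume that each query is a unit vector orthogonal to the subspace on which the queried matrix is already known. The method then learns orthonormal systems $(c_i)_{i<s}$ and $(c_i')_{i<s}$ with $\mU c_i=c_i'$. At step $i$, one of $c_i,c_i'$ is the query and the other is the reply. By invariance of the Haar measure, the reply is, given the past, uniform on the unit sphere of a subspace of codimension $i-1$. So it has inner product $o(1)$ with any bounded vector determined before it.

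Let $\mG:=(\la c_i,c_j'\ra)_{i,j<s}$. In each leading principal submatrix of $\mG$, the last row or the last column is $o(1)$. Replace these entries by zeros. Expanding the characteristic polynomials of the leading submatrices one after another shows that the resulting matrix is nilpotent. Hence $\mG^{s-1}=o(1)$. For $\mU_0:=\sum_{i<s}c_i'c_i^\top$ we get $\|\mU_0^s\|\le\|\mG^{s-1}\|=o(1)$. (If $s=1$, then $\mU_0=0$.)

\emph{Step 2: the output is almost orthogonal to $\mU^{\pm s}v$.} After the output is fixed, reveal $v_j:=\mU^jv$ for $j\le s$ by $s$ more products with $\mU$. This adds pairs $(c_i,c_i')$ with $i\ge s$, whose replies satisfy $\la w,c_i'\ra=o(1)$ and $\mU_0c_i'=o(1)$. For $0\le j<s$,
\[
v_{j+1}=\mU_0v_j+\sum_{i\ge s}\la c_i,v_j\ra c_i' .
\]
Iterating gives $\la w,\mU^sv\ra=\la w,\mU_0^sv\ra+o(1)=o(1)$. By symmetry, $\la w,\mU^{-s}v\ra=o(1)$. The same argument with no initial queries and $w=v$ gives $\la v,\mU^jv\ra=o(1)$ for each fixed $j\ne0$.

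\emph{Step 3: the error.} The function $g$ vanishes when both blocks equal $\beta\sum_{j\ge0}\theta^j\mU^jv$. By Step 2 and dominated convergence, the squared norm of this vector tends in probability to $\beta^2/(1-\theta^2)<\rho^2$.

Let $\zeta:=\sum_{j=1-s}^s\theta^{-j}\mU^jv$. Since $\theta^s\ge1/2$, Step 2 gives $\|\zeta\|^2\le8s+o(1)$ and $\la\zeta,v\ra=1+o(1)$. By telescoping,
\[
\la\zeta,w-\theta\mU w\ra=\theta^{-s}\la\mU^sv,w\ra-\theta^s\la\mU^{-s}v,w\ra=o(1).
\]
The Cauchy--Schwarz inequality now yields
\[
g(u,w)\ge\frac V8\|w-\theta\mU w-\beta v\|^2\ge\frac V8\cdot\frac{\beta^2}{8s}-o(1)=\frac{V\rho^2}{128s^2}-o(1). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $N$ be the worst-case expected number of calls. We may assume that $N\le\cN_\alpha$. Then only finitely many values of $s$ occur below, so $m$ can be chosen independently of the method. In all constructions, $\psi$ is the indicator of $B^n$, which is separable. By Markov's inequality, with probability at least $1/2$ the method makes at most $4N$ calls and has error at most $4\eps$. Call this event $\mathcal E$.

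\paragraph{Arbitrary choice of blocks.} Let $\rho:=R/\sqrt n$, so that $\dom\psi$ lies in the ball of radius $R$. Let $f$ be a sum of $n'$ independent copies of a hard function, placed on disjoint blocks. We use two choices.
\begin{itemize}
\item If $V>0$, take $n'=\lfloor n/2\rfloor\ge n/3$ copies from Lemma~\ref{lem:quad}. Let $\mathbf E$ be the Hessian of $f$ with its diagonal blocks set to zero. Then
\[
\E f(x+\mP h)-(1-p)f(x)-pf(x+h)=-\frac p2\la\mathbf Eh,h\ra\le\frac{pV}2\|h\|^2,
\]
where the expectation is over $\mP$. Also $f(0)\le VR^2$.
\item If $\MD>0$, take $n'=n$ copies from Lemma~\ref{lem:cubic} with $M=\MD$. Then $f$ is separable, and $f(0)\le\MD R^3/(48\sqrt n)\le\nu R^2$.
\end{itemize}
In both cases the problem is in the class, and $F^*=0$ with probability $1-o(1)$. Choose
\[
s:=\lfloor8N/n'\rfloor+1\le1+24N/n .
\]
Fix one copy, regard the others as internal randomness of the method, and stop the method just before its $s$-th call to that copy. The corresponding lemma applies to the stopped method. By a union bound, with probability $1-o(1)$ every copy that receives fewer than $s$ calls has at least the error stated in its lemma.

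On $\mathcal E$, at most $4N/s<n'/2$ copies receive $s$ or more calls. For large $m$, all these events occur together with positive probability. The two choices therefore give, respectively,
\[
4\eps\ge\frac n6\cdot\frac{VR^2}{200\,ns^2},\qquad
4\eps\ge\frac n2\cdot\frac{\MD R^3}{384\,n^{3/2}s^{7/2}} .
\]
Thus $1+24N/n$ is at least an absolute constant times each of $\sqrt{VR^2/\eps}$ and $n^{-1/7}(\MD R^3/\eps)^{2/7}$. This proves the theorem for $\alpha=6/7$. The bound involving $V$ also holds for fresh sampling.

\paragraph{Fresh sampling.} Assume $\MD>0$. Let $\rho:=R$ and $s:=\lfloor16N/n\rfloor+1$, and let $f$ be a single copy from Lemma~\ref{lem:cubic} on the first block, with $M=\MD$. This problem is in the class, since $f$ is separable, $f(0)\le\nu R^2$, and $F$ has a minimizer supported on the first block.

Among the first $\lfloor4N\rfloor$ draws, the first block appears at most $4N/n$ times in expectation. With probability at least $3/4$ it appears fewer than $s$ times. With probability at least $1/4-o(1)$, this event, the event $\mathcal E$ and the conclusion of Lemma~\ref{lem:cubic} for the stopped method all hold. Hence $4\eps\ge\MD R^3/(384s^{7/2})$. So $1+16N/n$ is at least an absolute constant times $(\MD R^3/\eps)^{2/7}$, which proves the case $\alpha=1$. \qed

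\subsection{Proof of Lemma~\ref{lem:threshold}}

Let $\mathcal W_j$ be the space of $d\times d$ matrices $\mX$ with $\mP_i\mX\mP_i=0$ for the first $j$ sampled projections $\mP_i$. If $\mathcal W_j=\{0\}$, the answers determine the Hessian. They also determine the gradient, because $\mP_iv=0$ for all $i\le j$ implies $vv^\top\in\mathcal W_j$.

In the Frobenius norm,
\[
\E\|\mX-\mP\mX\mP\|_F^2\le\E\|(\mI-\mP)\mX\|_F^2+\E\|\mX(\mI-\mP)\|_F^2=2(1-p)\|\mX\|_F^2 .
\]
The sum of $\|\mX-\mP_{j+1}\mX\mP_{j+1}\|_F^2$ over an orthonormal basis of $\mathcal W_j$ does not depend on the basis. Choosing a basis that extends one of $\mathcal W_{j+1}$ shows that this sum is at least $\dim\mathcal W_{j+1}$. Hence $\E\dim\mathcal W_j\le d^2(2-2p)^j$. The expected number of calls is at most
\[
\sum_{j\ge0}\min\{1,d^2(2-2p)^j\}=\cO\Big(\frac{\log(2d)}{2p-1}\Big).
\]
\qed

\end{document}
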